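\documentclass[letterpaper, 10 pt, journal, twoside]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{assume}{\textbf{Assumption}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Arg}{Arg}

\title{The Minimax Tracking Error of a Quadrotor's Geometric Center Under a Center of Mass Offset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This letter determines how accurately the geometric center of a quadrotor can follow a reference, without preview, when the center of mass (CoM) lies elsewhere. We use the nonlinear rigid-body model with known parameters, nonnegative thrust, no other actuator limits, and free heading. Let the CoM lie a height $H$ above the geometric center and a distance $\rho$ to its side. Over smooth references with acceleration at most $a<g$, the infimum of the worst-case ultimate error among causal controllers is exactly $\max\{0,\,aH-\rho\sqrt{g^2-a^2}\}/g$. This is the depth of the geometric center inside a cone of half-angle $\arcsin(a/g)$ that hangs from the CoM. Every body point outside the closed cone and off its axis can track exactly after a finite time. This includes points below the CoM, although they are non-minimum phase at hover. For those points our controller keeps the vehicle moving, and we prove that any controller that settles to static hover has a positive worst-case error.
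\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{C}{ameras} and tools are fixed to the airframe of a quadrotor, whereas standard tracking controllers regulate its center of mass (CoM)~\cite{lee}. Payloads move the CoM away from the geometric center $O$. Thapa and Bai~\cite{thapa} estimate this offset by integral concurrent learning, take its vertical component to be zero, and steer the CoM along the reference. The point $O$ then misses the reference by the length of the offset. We ask how much of this error is unavoidable when $O$ is the point that should follow the reference.

Regulating a point other than the CoM creates internal dynamics. The closest work is by Nguyen, Ha and Lee~\cite{nguyen13,nguyen15}. They invert the dynamics of a tool tip and find that internal stability requires the tip to be above the CoM. Recently, Franchi~\cite{franchi} has pointed out that an error in the CoM location produces zero dynamics of the kind familiar from VTOL aircraft. Such non-minimum phase outputs are usually tracked approximately~\cite{hauser}, or exactly by using the future of the reference~\cite{martin}. Necessary conditions for asymptotic tracking near a stabilized equilibrium are given in~\cite{grizzle}, and integral-square performance limits in~\cite{qiu,seron}. Worst-case errors against an adversarial reference are computed numerically in~\cite{herbert}. We know of no earlier formula for the optimal error of the nonlinear vehicle, and of no controller that tracks every reference in an acceleration ball exactly, without preview, from a point below the CoM.

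Our contribution is to provide both, for a vehicle with known parameters, free heading, and no input constraint other than nonnegative thrust. We prove (i) a formula for the minimax ultimate error, for every offset and every compact convex set of reference accelerations that excludes free fall, (ii) exact tracking from every initial state when $O$ is outside an explicit closed cone and off its axis, and (iii) a positive lower bound, when $O$ is below the CoM and the accelerations fill a ball, for controllers that settle to static hover. Item (iii) reconciles (ii) with~\cite{nguyen15,grizzle}: outside the cone, the obstruction comes from the requirement to come to rest. Spinning equilibria were used for vehicles with few rotors in~\cite{mueller}, and periodic control was used to move zeros of linear systems in~\cite{meerkov}. Our attitude law adapts the loitering vector fields of fixed-wing guidance~\cite{lawrence}.

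Section~\ref{sec:pf} poses the problem and Section~\ref{sec:design} gives the control laws. The theorems are stated and proved in Section~\ref{sec:stab}. Section~\ref{sec:num} evaluates them on an example, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:pf}

\subsection{Kinematics and Dynamics}
We use the model of~\cite{thapa}, with $e_3$ pointing down, attitude $R\in SO(3)$ and body angular velocity $\Omega$. The constant vector $r=[r_1,r_2,r_3]^T$ is the position of the CoM relative to $O$ in the body frame. The positions $x_o$ of $O$ and $x_m$ of the CoM satisfy
\begin{align}
x_m&=x_o+Rr,\qquad \dot R=R\widehat\Omega,\label{eq:kin}\\
m\ddot x_m&=mge_3-fRe_3,\label{eq:tr}\\
J_m\dot\Omega+\Omega\times J_m\Omega&=M+r\times fe_3.\label{eq:rot}
\end{align}
The inputs are the thrust $f\ge0$ and the moment $M\in\R^3$. The inertia $J_m$ is any symmetric positive definite matrix.

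Let $\ell=\|r\|$ and $\rho=(r_1^2+r_2^2)^{1/2}$. For $r\ne0$, let $\alpha=\angle(r,-e_3)\in[0,\pi]$ be the angle between the offset and the thrust, so that
\begin{equation}
\ell\cos\alpha=-r_3,\qquad \ell\sin\alpha=\rho.
\end{equation}
Thus $O$ is below the CoM when $\alpha<\pi/2$, and the planar offset of~\cite{thapa} is the case $\alpha=\pi/2$.

\begin{remark}\label{rem:point}
Any other body point $x_m-Rr'$ obeys the same model with offset $r'$ and moment $M+(r-r')\times fe_3$. Our results therefore apply to every body point.
\end{remark}

\subsection{Reference Trajectories}
\begin{assume}\label{as:A}
The set $\mathcal A\subset\R^3$ of reference accelerations is nonempty, compact and convex, and $ge_3\notin\mathcal A$.
\end{assume}

A reference $x_d\in C^\infty([0,\infty),\R^3)$ is \emph{admissible} if $\ddot x_d(t)\in\mathcal A$ for all $t$ and each of its higher derivatives is bounded. These bounds may depend on the reference. Define
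\begin{equation}
\gamma(t)=ge_3-\ddot x_d(t)\in\Gamma:=ge_3-\mathcal A,
\end{equation}
and let $\gamma_{\min}>0$ and $\gamma_{\max}$ be the extreme values of $\|\gamma\|$ on $\Gamma$. The narrowest circular cone containing $\Gamma$ has half-angle
\begin{equation}\label{eq:beta}
\beta=\min_{\|c\|=1}\ \max_{\gamma\in\Gamma}\ \angle(c,\gamma).
\end{equation}
From now on $c$ is a minimizer. A hyperplane strictly separates $\Gamma$ from $0$, so $\beta<\pi/2$. If $\mathcal A$ is the ball $\mathcal B_a$ of radius $a<g$ about the origin, then $c=e_3$ and $\sin\beta=a/g$.

\subsection{Control Objective}
Fix the parameters and the initial state. A \emph{controller} assigns to each admissible reference locally bounded measurable inputs $f\ge0$ and $M$. It is \emph{causal} if references that agree on $[0,t]$, $t>0$, receive inputs that agree almost everywhere on $[0,t]$. Any well-posed feedback without preview and with $f\ge0$, adaptive or not, defines such a map. With $e_o=x_o-x_d$, the \emph{worst-case error} of a controller is
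\begin{equation}\label{eq:wc}
\sup_{x_d\ \mathrm{admissible}}\ \limsup_{t\to\infty}\|e_o(t)\|.
\end{equation}
We seek the infimum $E$ of~\eqref{eq:wc} over all causal controllers. No heading is prescribed.

\section{Control Design}\label{sec:design}
In this section $r\ne0$ and $\beta<\alpha<\pi$. The other offsets are treated in Section~\ref{sec:stab} by means of Remark~\ref{rem:point}.

\subsection{Position Controller}
Define a right-handed orthonormal body frame by
\begin{equation}
\nu_1=r/\ell,\quad -e_3=\cos\alpha\,\nu_1+\sin\alpha\,\nu_2,\quad \nu_3=\nu_1\times\nu_2.
\end{equation}
Let $n_j=R\nu_j$ and $\omega_j=\nu_j^T\Omega$. We represent the component of $y\in\R^3$ orthogonal to $n_1$ by the complex number $[y]=y^Tn_2+i\,y^Tn_3$, and set
\begin{equation}
v=[\dot n_1]=\omega_3-i\omega_2,\quad q=[c],\quad h=-c^Tn_1.
\end{equation}
Note that $|q|^2+h^2=1$. The Appendix shows that $\ddot x_o=\ddot x_d$ holds if and only if
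\begin{align}
f\cos\alpha&=-m\big(\gamma^Tn_1+\ell|v|^2\big),\label{eq:f}\\
\dot v&=-i\omega_1v+[\gamma]/\ell+U,\qquad U:=\frac{f\sin\alpha}{m\ell}.\label{eq:v}
\end{align}
For $\alpha\ne\pi/2$ we take~\eqref{eq:f} as the thrust law, which gives
\begin{equation}\label{eq:U}
U=-\tan\alpha\,\big(\gamma^Tn_1/\ell+|v|^2\big).
\end{equation}
Equation~\eqref{eq:v} prescribes $\dot\omega_2$ and $\dot\omega_3$. This is the inversion of~\cite{nguyen15} in different coordinates. It leaves $\dot\omega_1$ free.

\subsection{Attitude Controller}\label{sec:att}
Let $\alpha\neq\pi/2$ and $z=v+\lambda q$ with a gain $\lambda\ge0$. From the Appendix,
\begin{align}
\dot z&=-i\omega_1z+U+d,\qquad d:=[\gamma]/\ell+\lambda hv,\label{eq:z}\\
\dot h&=\lambda|q|^2-\re(\overline qz).\label{eq:h}
\end{align}
Equation~\eqref{eq:z} is that of a planar aircraft with position $z$, airspeed $U$, turn rate $\omega_1$ and wind $d$, written in its own frame. Such an aircraft can loiter near the origin if it is faster than the wind. We therefore choose $\lambda$, $s>0$, $h_0$ and $\kappa\in(0,1)$ so that
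\begin{equation}\label{eq:wind}
U>0,\qquad |d|\le\kappa U
\end{equation}
for all $\gamma\in\Gamma$ and all states in $\mathcal D=\{s\le|z|\le2s,\ h\ge h_0\}$.

\paragraph{$O$ below the CoM}
Let $\beta<\alpha<\pi/2$. Fix $\lambda>0$ and $\kappa\in(\tan\beta/\tan\alpha,1)$. For $q_0\in(0,1)$ put
\begin{equation}
s=\lambda q_0/3,\qquad h_0=(1-q_0^2)^{1/2}.
\end{equation}
On $\mathcal D$ we have $|q|\le q_0$ and $|v|\le2\lambda q_0$. As $q_0\to0$, uniformly on $\mathcal D\times\Gamma$, we obtain $n_1\to-c$ and
\[
\ell U\to\tan\alpha\;c^T\gamma,\qquad \ell|d|\to\|c\times\gamma\|\le\tan\beta\;c^T\gamma.
\]
Since $c^T\gamma\ge\gamma_{\min}\cos\beta>0$, a small $q_0$ gives~\eqref{eq:wind}.

\paragraph{$O$ above the CoM}
Let $\pi/2<\alpha<\pi$. Put $\lambda=0$, $\kappa=1/2$, $s^2=(1+2|\cot\alpha|)\gamma_{\max}/\ell$, and $h_0=-2$, so that $h$ is unconstrained. Then~\eqref{eq:U} gives $U\ge2\gamma_{\max}/\ell\ge2|d|$ on $\mathcal D$.

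In both cases compactness gives constants with $0<U_{\min}\le U\le U_{\max}$ on $\mathcal D\times\Gamma$. Choose $\eta_0\in(0,\pi/2)$ with $\cos\eta_0>\kappa$, and let $D=7U_{\max}/s$ and $k=2D/\eta_0$. The attitude law is
\begin{equation}\label{eq:spin}
\dot\omega_1=-2k\omega_1+k^2\eta,\qquad
\eta=\Arg\big(z\,e^{-i\pi(|z|/s-1)}\big).
\end{equation}
It steers $z$ toward a spiral on which the airspeed points outward at $|z|=s$ and inward at $|z|=2s$. Equations~\eqref{eq:v} and~\eqref{eq:spin} determine $\dot\Omega$, and $M$ follows from~\eqref{eq:rot}. No derivative of the reference beyond $\ddot x_d$ is used.

\subsection{Planar Offset}\label{sec:planar}
For $\alpha=\pi/2$,~\eqref{eq:f} constrains the state and does not determine the thrust. We construct an exact motion directly. Fix $\theta\in(0,\pi/2-\beta)$ and an orthonormal basis $c_1,c_2$ of $c^\perp$, and set
\begin{equation}\label{eq:planar}
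\begin{aligned}
n_1&=-\cos\theta\,c+\sin\theta\,(\cos\phi\,c_1+\sin\phi\,c_2),\\
\dot\phi&=\frac{(-\gamma^Tn_1/\ell)^{1/2}}{\sin\theta},\qquad\phi(0)=0.
\end{aligned}
\end{equation}
Since $-\gamma^Tn_1\ge\gamma_{\min}\cos(\theta+\beta)>0$, the solution is smooth and global. Let $F=\ell\ddot n_1-\gamma$. Then
\[
F^Tn_1=-\ell\|\dot n_1\|^2-\gamma^Tn_1=0,\quad
-c^TF=c^T\gamma\ge\gamma_{\min}\cos\beta.
\]
We can thus define $R$ by $R\nu_1=n_1$ and $R\nu_2=F/\|F\|$. Here $\nu_2=-e_3$, so $x_m=x_d+\ell n_1$ and $f=m\|F\|$ satisfy~\eqref{eq:tr} with $x_o=x_d$. The moment follows from~\eqref{eq:rot}. The signals $\Omega$, $f$ and $M$ are bounded because $\gamma$ and its first three derivatives are bounded.

\section{Stability Analysis}\label{sec:stab}
We begin with an invariance lemma for the controller and an escape lemma for the lower bounds.

\begin{lemma}\label{lem:inv}
Let $\beta<\alpha<\pi$, $\alpha\ne\pi/2$, and $\xi=\omega_1-k\eta$. For every continuous $\gamma(t)\in\Gamma$, the compact set
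\[
\mathcal S=\{(R,\Omega)\in\mathcal D:\ |\eta|\le\eta_0,\ |\xi|\le D\}
\]
is forward invariant under~\eqref{eq:f}, \eqref{eq:v} and~\eqref{eq:spin}. It has nonempty interior. On $\mathcal S\times\Gamma$ the inputs are bounded and $f$ has a positive lower bound.
\end{lemma}

\begin{IEEEproof}
A state with $n_1=-c$, $z=3is/2$ and $\omega_1=0$ is interior. The feedback is smooth near $\mathcal S$, and $f\ge m\ell U_{\min}/\sin\alpha$. It remains to prove invariance.

Write $z=|z|e^{i\chi}$ with $\chi=\eta+\pi(|z|/s-1)$, and let $G=(U+d)e^{-i\chi}$. By~\eqref{eq:z} and~\eqref{eq:spin},
\[
\tfrac{\mathrm d}{\mathrm dt}|z|=\re G,\quad
\dot\eta=-k\eta-\xi+\Delta,\quad
\dot\xi=-k\xi-k\Delta,
\]
where $\Delta=\im G/|z|-(\pi/s)\re G$. On $\mathcal S$,
\[
|\Delta|\le2\sqrt{1+\pi^2}\,U_{\max}/s<D.
\]
Hence $|\xi|$ strictly decreases where $|\xi|=D$. Since $k\eta_0=2D$, $|\eta|$ strictly decreases where $|\eta|=\eta_0$. Where $|z|=s$ we have $\chi=\eta$, so $\re G\ge U(\cos\eta_0-\kappa)>0$ by~\eqref{eq:wind}. Where $|z|=2s$ we have $\chi=\eta+\pi$, so $\re G<0$. The equality $h=h_0$ can occur only for $\alpha<\pi/2$, and then~\eqref{eq:h} gives $\dot h\ge q_0(\lambda q_0-2s)>0$. The vector field thus points strictly inward at every active constraint.
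\end{IEEEproof}

\begin{remark}
Position feedback can be added. Design the gains for a slightly larger set $\Gamma$ and replace $\gamma$ by $\gamma+k_xe_o+k_v\dot e_o$, with $k_x,k_v>0$. Then $\ddot e_o=-k_xe_o-k_v\dot e_o$. By Lemma~\ref{lem:inv}, this smooth static feedback gives exponential tracking for $(R,\Omega)(0)\in\mathcal S$ and small $(e_o,\dot e_o)(0)$.
\end{remark}

\begin{lemma}\label{lem:esc}
Let $0<\mu\le\gamma_{\max}$, $\delta>0$, and
\begin{equation}\label{eq:st}
\sigma=\tfrac12\sqrt{\mu\delta},\qquad\tau=\sigma/\gamma_{\max}.
\end{equation}
Let $y:[t_1,\infty)\to\R$ have a locally absolutely continuous derivative, with $y(t_1)\ge L+\delta$ and $\dot y(t_1)\ge-\sigma$. Suppose that, almost everywhere on $\{y\ge L\}$, $\ddot y\ge-\gamma_{\max}$ before $t_1+\tau$ and $\ddot y\ge\mu$ afterwards. Then $y(t)\to\infty$.
\end{lemma}

\begin{IEEEproof}
Until $y$ first reaches $L$, $y(t_1)-y(t)$ is at most
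\[
\sigma\tau+\frac{\gamma_{\max}\tau^2}{2}+\frac{(\sigma+\gamma_{\max}\tau)^2}{2\mu}
\le\frac{7\sigma^2}{2\mu}<\delta.
\]
So $y$ never reaches $L$, and $\ddot y\ge\mu$ after $t_1+\tau$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:A}, for every initial state of~\eqref{eq:kin}--\eqref{eq:rot},
\begin{equation}\label{eq:E}
E=\begin{cases}\ell\sin(\beta-\alpha),&r\ne0\text{ and }\alpha<\beta,\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
The infimum is approached by controllers for which $\Omega$, $f$ and $M$ have ultimate bounds independent of the reference. If $r\neq0$ and $\beta<\alpha<\pi$, there is a causal controller under which, for each admissible reference, $\Omega$, $f$ and $M$ are bounded and $x_o=x_d$ after a finite time.
\end{theorem}

Seen from the CoM, $O$ is at $-r$. Thus~\eqref{eq:E} is the distance from $O$ to the complement of the body-fixed cone with apex at the CoM, axis $e_3$ and half-angle $\beta$. For $\mathcal A=\mathcal B_a$ it reads
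\begin{equation}\label{eq:Eball}
E=\frac1g\max\Big\{0,\ -ar_3-\rho\sqrt{g^2-a^2}\Big\}.
\end{equation}

\begin{IEEEproof}
\emph{Exact tracking:} Let $\beta<\alpha<\pi$. Lemma~\ref{lem:inv}, started from a fixed point of $\mathcal S$, or Section~\ref{sec:planar} provides a smooth nominal motion $(R^*,f^*)$ with $x_m^*=x_d+R^*r$. It depends causally on $x_d$ and has bounded angular velocity and inputs. Its specific thrust $F^*=-f^*R^*e_3/m$ satisfies $\|F^*\|\ge F_0$ for a known constant $F_0>0$. We join this motion in two stages, computing $M$ from~\eqref{eq:rot} in each.

On $[0,1]$ apply $f=0$ and $R=Q_0R^*$. Here $Q_0$ is a smooth curve in $SO(3)$, chosen at time $0$ so that $R(0)$ and $\Omega(0)$ take their given values and $Q_0=I$ near $t=1$.

At $t=1$, let $y_0$ and $y_1$ be the values of $x_m-x_m^*$ and its derivative. Fix a smooth function $\psi$ equal to $1$ near $0$ and to $0$ on $[1,\infty)$, and put
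\[
y(t)=\big(y_0+(t-1)y_1\big)\,\psi\big((t-1)/N\big),\qquad t\ge1.
\]
Since $\sup\|\ddot y\|=O(1/N)$, we can choose $N$ at time $1$ so that $\|\ddot y\|\le F_0/2$. Then $F=F^*+\ddot y$ is nonzero and $\angle(F,F^*)\le\pi/6$. The smallest rotation $Q_1$ taking the direction of $F^*$ to that of $F$ is smooth in $t$ and equals $I$ near $t=1$. Apply $f=m\|F\|$ and $R=Q_1R^*$. By~\eqref{eq:tr}, $x_m=x_m^*+y$. The motion is therefore nominal for $t\ge1+N$, and every choice was causal.

\emph{Upper bound:} Consider offsets $r'\ne0$ whose angle $\alpha'$ lies in $(\beta,\pi)\setminus\{\pi/2\}$. By Remark~\ref{rem:point} and the previous step, the point $x_m-Rr'$ can track exactly. Then $\|e_o\|=\|r-r'\|$ after a finite time, and Lemma~\ref{lem:inv} gives ultimate bounds independent of the reference. If $r=0$ or $\alpha\ge\beta$, such $r'$ come arbitrarily close to $r$. If $\alpha<\beta$, project $r$ onto a nearest ray of angle $\alpha'\in(\beta,\pi/2)$. This gives $\|r-r'\|=\ell\sin(\alpha'-\alpha)$, and we let $\alpha'\downarrow\beta$.

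\emph{Geometry of the lower bound:} Let $\alpha<\beta$ and $0<\varepsilon<\ell\sin(\beta-\alpha)$. Suppose, for a contradiction, that a causal controller has worst-case error less than $\varepsilon$. Choose $\beta_1$ with
\[
\alpha_1:=\alpha+\arcsin(\varepsilon/\ell)<\beta_1<\beta,
\]
and put
\[
\mu=\gamma_{\min}\sin(\beta-\beta_1),\quad
\delta=\tfrac13(\ell-\varepsilon)(\sin\beta_1-\sin\alpha_1).
\]
Take $\sigma$ and $\tau$ from~\eqref{eq:st}. Let $p=x_m-x_d=Rr+e_o$, so that
\begin{equation}\label{eq:p}
\ddot p=\gamma-(f/m)Re_3.
\end{equation}
When $\|e_o\|\le\varepsilon$, we have $\ell-\varepsilon\le\|p\|\le\ell+\varepsilon$ and $\angle(p,Rr)\le\arcsin(\varepsilon/\ell)$. Hence $\angle(p,-Re_3)\le\alpha_1$. A unit vector $w$ within $\pi/2-\alpha_1$ of $p$ is then within $\pi/2$ of the thrust. Since $f\ge0$, at almost all such times
\begin{equation}\label{eq:push}
w^Tp\ge\|p\|\sin\alpha_1\ \Longrightarrow\ w^T\ddot p\ge w^T\gamma.
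\end{equation}

Define
\[
W=\Big\{w:\|w\|=1,\ \max_{\gamma\in\Gamma}w^T\gamma\ge\mu\Big\},\quad
\Phi(p)=\max_{w\in W}w^Tp.
\]
For any $p\ne0$, applying~\eqref{eq:beta} to the direction $-p$ yields $\gamma\in\Gamma$ with $\angle(p,\gamma)\le\pi-\beta$. A shortest arc between the directions of $p$ and $\gamma$ contains a point $w$ with
\[
\angle(w,p)\le\tfrac\pi2-\beta_1,\qquad\angle(w,\gamma)\le\tfrac\pi2-(\beta-\beta_1).
\]
This $w$ belongs to $W$, so
\begin{equation}\label{eq:Phi}
\Phi(p)\ge\|p\|\sin\beta_1.
\end{equation}

\emph{A history after which the error stays small:} Fix $\gamma^0\in\Gamma$ and a smooth probability density $\varphi$ supported in $[0,\tau]$. A \emph{command} is a piecewise constant function $u:\R\to\Gamma$, with locally finitely many jumps, that equals $\gamma^0$ for $t<0$. It generates the reference with $\gamma=\varphi*u$ and $x_d(0)=\dot x_d(0)=0$. This reference is admissible because $\Gamma$ is compact and convex. Its restriction to $[0,t]$ depends only on $u$ before time $t$.

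We claim that there are a command $u_0$ and a time $t_0>0$ such that every command agreeing with $u_0$ before $t_0$ gives
\begin{equation}\label{eq:lock}
\|e_o(t)\|\le\varepsilon\qquad\text{for all }t\ge t_0.
\end{equation}
If not, start from any command $u_1$ and $T_1=1$. Given $(u_j,T_j)$, choose $u_{j+1}$ that agrees with $u_j$ before $T_j$ and gives $\|e_o(s_j)\|>\varepsilon$ at some $s_j\ge T_j$. Put $T_{j+1}=s_j+1$. The $u_j$ stabilize on bounded intervals to a command. By causality this command gives $\|e_o(s_j)\|>\varepsilon$ for every $j$, contrary to our supposition. This proves the claim. We call the commands that agree with $u_0$ before $t_0$ \emph{continuations}.

\emph{Escape:} For $t\ge t_0$, let $B(t)$ be the supremum of $\Phi(p(t'))$ over all continuations and all $t'\ge t$. By~\eqref{eq:lock} it is bounded. It is nonincreasing, so it has a limit $B_\infty$. Choose $t_*\ge t_0$ with $B(t_*)\le B_\infty+\delta$. There are a continuation, a time $t_2\ge t_*+3\delta/\sigma$ and $w\in W$ such that $y=w^Tp$ satisfies $y(t_2)\ge B_\infty-\delta$.

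Since $y(t_*)\le B_\infty+\delta$, we cannot have $\dot y<-\sigma$ throughout $[t_*,t_2]$. Let $t_1$ be the last time in this interval with $\dot y\ge-\sigma$. Then $y(t_1)\ge y(t_2)\ge B_\infty-\delta$.

Replace the command from $t_1$ on by a constant $\gamma^1\in\Gamma$ with $w^T\gamma^1\ge\mu$. The result is a continuation, and by causality $y(t_1)$ and $\dot y(t_1)$ are unchanged. Put $L=B_\infty-2\delta$. Whenever $t\ge t_1$ and $y(t)\ge L$, the bound $\Phi(p)\le B_\infty+\delta$ and~\eqref{eq:Phi} give
\[
w^Tp\ge\Phi(p)-3\delta\ge\|p\|\sin\beta_1-3\delta\ge\|p\|\sin\alpha_1.
\]
By~\eqref{eq:push}, $\ddot y\ge w^T\gamma$ at almost all these times. Since $\gamma=\gamma^1$ after $t_1+\tau$, Lemma~\ref{lem:esc} gives $y\to\infty$. This contradicts $\|p\|\le\ell+\varepsilon$. Hence $E\ge\ell\sin(\beta-\alpha)$.
\end{IEEEproof}

The controller of Section~\ref{sec:att} keeps moving when the reference stops. The next theorem shows that this is necessary below the CoM. It also shows that, for gentle references, an arbitrarily slow spin suffices. We say that a controller \emph{settles} if $e_o\to0$, $\dot x_m\to0$ and $Re_3\to e_3$ for every admissible reference that is eventually constant.

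\begin{theorem}\label{thm:rest}
Let $r\neq0$ and $\alpha<\pi/2$.

(i) For $\mathcal A=\mathcal B_a$ with $0<a<g$, every causal controller that settles has worst-case error at least
\begin{equation}\label{eq:rest}
\ell\big[\sin\big(\min\{\alpha+\beta,\tfrac\pi2\}\big)-\sin\alpha\big]>0.
\end{equation}

(ii) Let $\alpha>0$, and let $\mathcal N$ be any neighborhood of the hover value $(e_3,0,mg,-r\times mge_3)$ of $(Re_3,\Omega,f,M)$. There are $a>0$, a smooth feedback and a nonempty open set of initial $(R,\Omega)$ such that, for every reference with $\|\ddot x_d\|\le a$ and $e_o(0)=\dot e_o(0)=0$, we have $e_o\equiv0$ and $(Re_3,\Omega,f,M)\in\mathcal N$ for all time.
\end{theorem}

\begin{IEEEproof}
\emph{Settling controllers:} Suppose the worst-case error is less than a number $\varepsilon$ that is less than~\eqref{eq:rest}. Choose $0<\beta_1<\min\{\beta,\pi/2-\alpha\}$ with
\[
2\delta:=\ell\sin(\alpha+\beta_1)-\ell\sin\alpha-\varepsilon>0.
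\]
Put $\mu=a-g\sin\beta_1>0$ and $L=\ell\sin\alpha+\varepsilon$, and take $\sigma,\tau$ from~\eqref{eq:st}. With $\gamma^0=ge_3$, obtain a history satisfying~\eqref{eq:lock} as before.

Since $\mathcal A$ is a ball, some continuation eventually equals $ge_3$ and has $\int(ge_3-u)\,\mathrm dt=0$. Its reference is eventually constant. Along it, $\dot p\to0$, $\|p\|\to\ell$ and $\angle(p,-e_3)\to\alpha$. For large $t_1$, let $w$ be the unit vector with $w^Te_3=-\sin\beta_1$ in a vertical half-plane containing $p(t_1)$. Then $w^Tp(t_1)\ge L+\delta$ and $w^T\dot p(t_1)\ge-\sigma$.

Switch the command at $t_1$ to $\gamma^1=ge_3+aw$, for which $w^T\gamma^1=\mu$. Whenever $w^Tp\ge L$,~\eqref{eq:lock} gives $w^TRr\ge\ell\sin\alpha$, and so $w^TRe_3\le0$. By~\eqref{eq:p} and Lemma~\ref{lem:esc}, $w^Tp\to\infty$, a contradiction.

\emph{Slow spin:} Use~\eqref{eq:f} and~\eqref{eq:v} with $c=e_3$. Scale time so that $g/\ell=1$, and let $b=\tan\alpha$. For $\ddot x_d=0$ and $h=(1-|q|^2)^{1/2}$,
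\begin{equation}\label{eq:red}
\dot q=-i\omega_1q+hv,\quad \dot v=-i\omega_1v+q+b(h-|v|^2).
\end{equation}
For $\theta\in(0,\alpha)$ write $S=\sin\theta$, $C=\cos\theta$ and $K=\tan\theta$. System~\eqref{eq:red} has the equilibrium
\[
q=-S,\quad v=-i\omega K,\quad \omega_1=\omega:=\big(C\tan(\alpha-\theta)/K\big)^{1/2}.
\]
As $\theta\uparrow\alpha$, we get $\Omega\to0$ and $R^Te_3\to-\cos\alpha\,\nu_1-\sin\alpha\,\nu_2=e_3$, and the inputs tend to their hover values. Fix $\theta$ so that the equilibrium lies in the interior of $\mathcal N$.

In the deviations $q_1+iq_2$, $v_1+iv_2$ and $\tilde\omega$, the linearization is
\begin{align*}
\dot q_1&=\omega q_2+Cv_1,\\
\dot q_2&=-\omega(1+K^2)q_1+Cv_2+S\tilde\omega,\\
\dot v_1&=(1+bK)q_1+\omega(1+2bK)v_2-\omega K\tilde\omega,\\
\dot v_2&=q_2-\omega v_1.
\end{align*}
Suppose that $(y_1,\dots,y_4)$ is a left eigenvector, with eigenvalue $\zeta$, that annihilates the input column. Then $y_2=\omega y_3/C$, and the last three state columns give
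\begin{gather*}
\zeta y_2=\omega y_1+y_4,\qquad \zeta y_3=Cy_1-\omega y_4,\\
\zeta y_4=2\omega(1+bK)y_3.
\end{gather*}
The first two equations imply $(1+\omega^2/C)y_4=0$. Hence $y_4$, $y_3$, $y_2$ and $y_1$ vanish in turn, which is impossible. By the Hautus test the linearization is controllable from $\tilde\omega$, and therefore also from $\dot\omega_1$.

An affine feedback for $\dot\omega_1$ thus makes the equilibrium locally exponentially stable. A reference with $\|\ddot x_d\|\le a$ perturbs~\eqref{eq:red} and the inputs by $O(a)$. Solutions that start near an exponentially stable equilibrium stay near it under sufficiently small bounded perturbations~\cite[Lemma~9.2]{khalil}. Since $\ddot e_o=0$, this proves (ii).
\end{IEEEproof}

\section{Numerical Example}\label{sec:num}
We evaluate the formulas for the planar offset $\rho=1.64$~cm of~\cite{thapa}, together with an illustrative vertical offset $r_3=-2$~cm and $g=9.81$~m/s$^2$. The geometric center can track exactly for $a<g\rho/\ell\approx6.2$~m/s$^2$. Table~\ref{tab} also lists the point $O'=x_o+R[r_1,r_2,0]^T$, obtained by correcting for the planar offset alone. It lies directly below the CoM. By~\eqref{eq:Eball}, it has the largest minimax error of all body points at that height.

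\begin{table}[h]
\centering
\caption{Errors in mm, computed from~\eqref{eq:Eball} and~\eqref{eq:rest}}
\label{tab}
\begin{tabular}{lccc}
\toprule
Acceleration bound $a$ (m/s$^2$)&2&5&8\\
\midrule
Minimax error of $O$&0&0&6.8\\
Lower bound for $O$, settling controllers&3.7&7.9&9.4\\
Minimax error of $O'$&4.1&10.2&16.3\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}
With known parameters, free heading and no input limit other than $f\ge0$, the minimax causal tracking error of a body point equals its depth inside a cone below the CoM. A lateral offset reduces this error and can remove it, provided that the vehicle keeps moving. The lower bounds remain valid under actuator limits and parameter uncertainty, but they use references with no common bound on jerk or velocity. The gains of Section~\ref{sec:att} grow without bound near the cone, and we have not decided whether the infimum is attained for $\alpha\le\beta$ or $\alpha=\pi$. The optimal error under prescribed rotor limits or finite preview is left open.

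\appendices
\section{Derivation of the Closed-Loop Dynamics}
From $\dot n_j=R(\Omega\times\nu_j)$,
\begin{gather*}
\dot n_1=\omega_3n_2-\omega_2n_3,\qquad
\dot n_2=\omega_1n_3-\omega_3n_1,\\
\dot n_3=\omega_2n_1-\omega_1n_2.
\end{gather*}
Hence every differentiable $y(t)\in\R^3$ satisfies
\begin{equation}\label{eq:D}
\tfrac{\mathrm d}{\mathrm dt}[y]=[\dot y]-i\omega_1[y]-(y^Tn_1)v.
\end{equation}
By~\eqref{eq:kin} and~\eqref{eq:tr}, $\ddot x_o=\ddot x_d$ is equivalent to
\[
\ell\ddot n_1=\gamma+(f/m)(\cos\alpha\,n_1+\sin\alpha\,n_2).
\]
Since $n_1^T\ddot n_1=-|v|^2$, the component along $n_1$ is~\eqref{eq:f}. The orthogonal component is~\eqref{eq:v}, by~\eqref{eq:D} with $y=\dot n_1$. Taking $y=c$ in~\eqref{eq:D} gives $\dot q=-i\omega_1q+hv$, and with~\eqref{eq:v} this yields~\eqref{eq:z} and~\eqref{eq:red}. Finally, $\dot h=-c^T\dot n_1=-\re(\overline qv)$ and $v=z-\lambda q$ give~\eqref{eq:h}.

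\begin{thebibliography}{99}
\bibitem{lee} T. Lee, M. Leok, and N. H. McClamroch, ``Control of complex maneuvers for a quadrotor UAV using geometric methods on SE(3),'' arXiv:1003.2005.
\bibitem{thapa} S. Thapa and H. Bai, ``Concurrent learning-based inertial parameter estimation and control of quadrotors,'' arXiv:2611.11555.
\bibitem{nguyen13} H.-N. Nguyen and D. Lee, ``Hybrid force/motion control and internal dynamics of quadrotors for tool operation,'' in \emph{Proc. IEEE/RSJ IROS}, 2013.
\bibitem{nguyen15} H.-N. Nguyen, C. Ha, and D. Lee, ``Mechanics, control and internal dynamics of quadrotor tool operation,'' \emph{Automatica}, vol.~61, 2015.
\bibitem{franchi} A. Franchi, ``Is control a solved problem in aerial robotics?'' arXiv:2612.47499.
\bibitem{hauser} J. Hauser, S. Sastry, and G. Meyer, ``Nonlinear control design for slightly non-minimum phase systems: Application to V/STOL aircraft,'' \emph{Automatica}, vol.~28, 1992.
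\bibitem{martin} P. Martin, S. Devasia, and B. Paden, ``A different look at output tracking: Control of a VTOL aircraft,'' \emph{Automatica}, vol.~32, 1996.
\bibitem{grizzle} J. W. Grizzle, M. D. Di Benedetto, and F. Lamnabhi-Lagarrigue, ``Necessary conditions for asymptotic tracking in nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~39, 1994.
\bibitem{qiu} L. Qiu and E. J. Davison, ``Performance limitations of non-minimum phase systems in the servomechanism problem,'' \emph{Automatica}, vol.~29, 1993.
\bibitem{seron} M. M. Seron, J. H. Braslavsky, P. V. Kokotovi\'c, and D. Q. Mayne, ``Feedback limitations in nonlinear systems: From Bode integrals to cheap control,'' \emph{IEEE Trans. Autom. Control}, vol.~44, 1999.
\bibitem{herbert} S. L. Herbert, M. Chen, S. Han, S. Bansal, J. F. Fisac, and C. J. Tomlin, ``FaSTrack: A modular framework for fast and guaranteed safe motion planning,'' in \emph{Proc. IEEE CDC}, 2017.
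\bibitem{mueller} M. W. Mueller and R. D'Andrea, ``Relaxed hover solutions for multicopters: Application to algorithmic redundancy and novel vehicles,'' \emph{Int. J. Robot. Res.}, vol.~35, 2016.
\bibitem{meerkov} S. Lee, S. M. Meerkov, and T. Runolfsson, ``Vibrational feedback control: Zeros placement capabilities,'' \emph{IEEE Trans. Autom. Control}, vol.~32, 1987.
\bibitem{lawrence} D. A. Lawrence, E. W. Frew, and W. J. Pisano, ``Lyapunov vector fields for autonomous unmanned aircraft flight control,'' \emph{J. Guid. Control Dyn.}, vol.~31, 2008.
\bibitem{khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.
\end{thebibliography}
\end{document}
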